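\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{alg}[dfn]{Algorithm}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\allowdisplaybreaks

\title{Strong Convergence and Optimal Complexity of a Forward-Backward Algorithm for Hypomonotone Inclusions in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Tseng's splitting method finds a zero of $A+B$, where $B$ is maximal monotone and $A$ is monotone and $L$-Lipschitz continuous. It converges weakly in 2-uniformly convex, uniformly smooth Banach spaces whose duality mapping is weakly sequentially continuous. We drop the monotonicity of $A$ and assume that $A+B$ is $\eta$-hypomonotone and has a weak Minty point with parameter $\rho$. We give an anchored forward-backward algorithm which converges strongly in every $p$-uniformly convex space, in particular in every $L_r$ with $1<r<\infty$, provided that $\rho\eta<1/16$. This condition involves neither $L$ nor the geometry of the space, and no smoothness of the norm or continuity of the duality mapping is needed. The algorithm reaches residual $\eps$ after $O\big((LR/\eps+L\eta R^2/\eps^2)^{p/2}\big)$ steps, where $R$ is the initial distance to the weak Minty points. We prove that this bound is optimal in every infinite-dimensional 2-uniformly convex space. In Hilbert spaces the results hold in the sharp range $\rho\eta<1$.
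\end{abstract}

\section{Introduction}

\noindent Let $E$ be a real Banach space with dual $E^*$ and duality pairing $\langle\cdot,\cdot\rangle$. Both norms are written $\|\cdot\|$. Given a maximal monotone operator $B:E\to2^{E^*}$ and an $L$-Lipschitz continuous operator $A:E\to E^*$, we look for $x\in E$ with
\begin{equation}\label{prob}
0\in(A+B)x .
\end{equation}
Variational inequalities and the optimality conditions of composite minimization and saddle point problems have this form. When the underlying functions are not convex or convex-concave, $A$ is not monotone.\\

\noindent For monotone $A$ in a Hilbert space, the standard method is that of Tseng \cite{Tseng}. Shehu \cite[Thm.~3.6]{Shehu} carried it over to 2-uniformly convex, uniformly smooth spaces and proved weak convergence when the duality mapping is weakly sequentially continuous. He also obtained a best-iterate rate $O(1/\sqrt n)$ and a strongly convergent variant of Halpern type, and he noted that $L_r$ with $r>2$ is not covered. Monotone inclusions in reflexive spaces are treated in \cite{CombettesNguyen,IusemSvaiter,Tang}.\\

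\noindent Diakonikolas, Daskalakis and Jordan \cite{DDJ} replaced monotonicity by the \emph{weak Minty condition}: there are $z\in E$ and $\rho\ge0$ such that
\begin{equation}\label{minty}
\langle w,y-z\rangle\ge-\rho\|w\|^2\qquad\forall (y,w)\in\gra(A+B).
\end{equation}
In Euclidean spaces the admissible range has grown from $\rho L<1/8$ \cite{DDJ}, through \cite{Pethick22,Fan}, to $\rho L<1$ \cite{Alacaoglu,Pethick25}, with $O(\eps^{-2})$ evaluations for residual $\eps$. Recent work on nonmonotone splitting includes \cite{Alcantara,Pesquet}. For other norms, the results of \cite{DangLan,DDJ,Song} require $\rho=0$.

The product $\rho L$ is an unsatisfactory measure of difficulty, because a large monotone part of $A$ makes $L$ large. A finer quantity is the hypomonotonicity constant $\eta$ of $A+B$ (Definition~\ref{def}), which never exceeds $L$. In a Hilbert space, $I+\lambda(A+B)$ is strongly monotone for $\lambda\eta<1$, so inexact proximal point methods apply. This is the approach of Liu, Rafique, Lin and Yang \cite{Liu} for $\rho=0$. It relies on strong monotonicity of the duality mapping. In $L_r$ this property fails for $r>2$ and degenerates as $r\downarrow1$.\\

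\noindent In this paper we show that a condition on $\rho\eta$ nevertheless suffices, with an absolute constant. We prove strong convergence of an anchored forward-backward algorithm in every $p$-uniformly convex space when $\rho\eta<1/16$, however large $\rho L$ is (Theorem~\ref{strong}). This covers all problems and spaces of \cite[Thm.~3.6]{Shehu}. We then bound the number of steps needed to reach a given residual (Theorem~\ref{rate}). We show that no deterministic method does better in any infinite-dimensional 2-uniformly convex space (Theorem~\ref{lower}). Lastly, we apply the results to nonconvex-nonconcave saddle point problems.

\section{Preliminaries}

This section collects the geometric facts and the operator classes used below.\\

\noindent The modulus of convexity of $E$ is
\[
\delta_E(t):=\inf\Big\{1-\Big\|\frac{x+y}2\Big\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\Big\},\qquad t\in[0,2].
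\]
For $p\ge2$, the space is \emph{$p$-uniformly convex} if $\delta_E(t)\ge c_0t^p$ for some $c_0>0$. For example, $L_r$ with $1<r<\infty$ is $\max\{2,r\}$-uniformly convex. Such a space is reflexive and strictly convex, so every nonempty closed convex set $C$ contains a unique point $P_Cx$ nearest to a given $x$.

The duality mapping $Jx:=\{g\in E^*:\langle g,x\rangle=\|x\|^2=\|g\|^2\}$ may be multivalued. In a $p$-uniformly convex space its inverse $J_*:E^*\to E$ is single-valued, and $J_*(tg)=tJ_*g$ for all real $t$.

We denote by $\sigma\in[0,1]$ the largest number such that
\begin{equation}\label{sigma}
\|(1-\alpha)u+\alpha v\|^2\le(1-\alpha)\|u\|^2+\alpha\|v\|^2-\sigma\alpha(1-\alpha)\|u-v\|^2
\end{equation}
for all $u,v\in E$ and $\alpha\in[0,1]$. Thus $\sigma=1$ in Hilbert spaces, $\sigma=r-1$ in $L_r$ for $1<r\le2$ (see \cite{Ball}), and $\sigma=0$ in $L_r$ for $r>2$.

\begin{dfn}\label{def}
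Let $\eta,\rho\ge0$.
\begin{itemize}
\item[{\rm(a)}] $A+B$ is \emph{$\eta$-hypomonotone} if
\[
\langle w-w',y-y'\rangle\ge-\eta\|y-y'\|^2\qquad\forall (y,w),(y',w')\in\gra(A+B).
\]
\item[{\rm(b)}] A point $z$ satisfying \eqref{minty} is a \emph{$\rho$-Minty point}. The closed convex set of all such points is denoted by $\M_\rho$.
\end{itemize}
\end{dfn}

\noindent The sum $A+B$ is always $L$-hypomonotone. If $A$ is monotone, then every $\eta$ is admissible and every solution of \eqref{prob} lies in $\M_0$. We do not assume that Minty points are solutions; this will be part of the conclusion. The next two examples show that it requires both a bound on $\rho\eta$ and a hypothesis on the space.

\begin{exm}\label{exR}
Let $E=\mathbb R$, $B=0$ and $Ax=1+|x|$. Then $\eta=1$ is admissible and $0\in\M_1$, but \eqref{prob} has no solution.
\end{exm}

\begin{exm}\label{exG}
Let $E=\ell_1$ and $B=0$. Let $(\Gamma x)_n=\sum_{k>n}x_k-\sum_{k<n}x_k$ be the skew operator of Gossez \cite{Gossez}, and put $Ax=\Gamma x-(1,1,\dots)$. Then $A$ is monotone and Lipschitz continuous. With $s=\sum_kx_k$ we have $\langle Ax,x\rangle=-s$ and $\|Ax\|\ge\lim_n|(Ax)_n|=|1+s|$. Hence $0\in\M_{1/4}$. If $Ax=0$, then $x_n+x_{n+1}=0$ for all $n$, which forces $x=0$; but $A0\ne0$. So \eqref{prob} has no solution, although $\rho\eta$ can be taken arbitrarily small.
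\end{exm}

\noindent In a reflexive space, with any norm, $T+J$ is surjective for every maximal monotone $T$. This is Rockafellar's theorem in the form given in \cite{SimonsZ}. Applied to $Tu=t(\xi+B(q+u))$, it provides our backward step.

\begin{lem}\label{resolvent}
Let $E$ be $p$-uniformly convex and $B$ maximal monotone. For all $q\in E$, $\xi\in E^*$ and $t>0$ there is $(y,b)\in\gra B$ with $y=q-tJ_*(\xi+b)$.
\end{lem}

\noindent Up to a sign and a factor, the following is the functional of Alber \cite{Alber}:
\[
F(u,g):=\tfrac12\|u\|^2+\langle g,u\rangle+\tfrac12\|g\|^2,\qquad u\in E,\ g\in E^*.
\]

\begin{lem}\label{F}
Let $E$ be $p$-uniformly convex and $c_1:=2^{p-1}\max\{2,1/(2c_0)\}$. Then:
\begin{itemize}
\item[{\rm(i)}] $F(u,g)\ge\frac12(\|u\|-\|g\|)^2$ and $F(u,g)\ge\frac\sigma2\|u+J_*g\|^2$;
\item[{\rm(ii)}] $\|u+J_*g\|^p\le c_1M^{p-2}F(u,g)$ whenever $\|u\|,\|g\|\le M$;
\item[{\rm(iii)}] if $u=-J_*h$, then $F(u,g)\le\|g-h\|\,\|u+J_*g\|$.
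\end{itemize}
\end{lem}

\begin{proof}
Put $a=-J_*g$, $s=\|u\|$ and $t=\|a\|=\|g\|$.

(i) The first bound follows from $\langle g,u\rangle\ge-st$. The second holds because $F(\cdot,g)$ is $\sigma$-strongly convex by \eqref{sigma} and attains its minimum $0$ at $a$.

(ii) We may take $M=\max\{s,t\}$. The case $st=0$ is clear. Otherwise let $\zeta=\|u/s-a/t\|$. The functional $j=-g/t$ has norm one and $\langle j,a/t\rangle=1$, so
\[
1-\langle j,u/s\rangle\ge2-\|u/s+a/t\|\ge2c_0\zeta^p .
\]
Hence $F(u,g)\ge\frac12(s-t)^2+2c_0st\zeta^p$. Since $\|u-a\|\le|s-t|+\min\{s,t\}\zeta$, we get
\[
\Big(\frac{\|u-a\|}M\Big)^p\le2^{p-1}\,\frac{(s-t)^2+st\zeta^p}{M^2}\le\frac{c_1F(u,g)}{M^2}.
\]

(iii) Expanding both sides gives $F(u,g)+F(a,h)=\langle g-h,u-a\rangle$, and $F(a,h)\ge0$.
\end{proof}

\noindent The last lemma combines results of Figiel and Tomczak-Jaegermann \cite{FTJ} and Pisier \cite{Pisier82}. It is needed only for the lower bound.

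\begin{lem}\label{compl}
Let $E$ be infinite-dimensional and uniformly convex. There is $\Lambda\ge1$ such that for every $d$ there are linear maps $\iota:\ell_2^d\to E$ and $\Pi:E\to\ell_2^d$ with $\Pi\iota=I$, $\|\Pi\|\le1$ and $\|\iota\|\le\Lambda$.
\end{lem}

\section{Approximation Method}

We begin with the hypotheses on the problem and on the parameters.

\begin{asm}\label{A1}\leavevmode
\begin{itemize}
\item[(a)] $E$ is a $p$-uniformly convex real Banach space for some $p\ge2$.
\item[(b)] $B$ is maximal monotone, $A$ is $L$-Lipschitz continuous, and $A+B$ is $\eta$-hypomonotone, where $0<\eta\le L$.
\item[(c)] $\M_\rho\ne\emptyset$ for some $\rho\ge0$ with $\rho\eta<\max\{1/16,\sigma\}$.
\end{itemize}
\end{asm}

\noindent For $\lambda>0$ and $\delta\in(0,1]$ put
\[
\bar\alpha(\lambda,\delta):=\frac1{4c_1}\Big(\frac{\delta}{64(1+\lambda L)}\Big)^{p/2}.
\]
Note that $\bar\alpha(\lambda,\delta)\le\delta/256$ and $\bar\alpha(\lambda,\delta)\lambda L\le1$.

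\begin{asm}\label{A2}
The numbers $\tau$ and $\lambda$ satisfy one of the following two conditions, and $\gamma,K>0$ are defined accordingly, with $\theta:=\tau/\lambda$:
\begin{align*}
&{\rm(I)}&&\rho<\tau<\frac\lambda2,\quad\lambda\eta<\frac18;&&\gamma:=\frac{1-8\lambda\eta}4,&&K^2:=4+\frac2{1-2\theta};\\
&{\rm(II)}&&\rho<\tau<\lambda,\quad\lambda\eta<\sigma;&&\gamma:=\frac{1-\lambda\eta/\sigma}8,&&K^2:=\frac{10}{(1-\theta)^2}.
\end{align*}
In both cases $\alpha:=\bar\alpha(\lambda,2\gamma/K^2)$.
\end{asm}

\noindent Condition (I) can be met when $\rho\eta<1/16$, and (II) when $\rho\eta<\sigma$.

Given an anchor $x\in E$ and parameters $\lambda>0$ and $\alpha\in(0,1)$, an \emph{anchored step} takes $(y,w)\in\gra(A+B)$ to a pair $(y',w')\in\gra(A+B)$ defined by
\begin{equation}\label{step}
\left\{
\begin{aligned}
q&=(1-\alpha)y+\alpha x,\\
\hat y&=q-\alpha\lambda J_*w,\\
y'&=q-\alpha\lambda J_*(A\hat y+b),\qquad b\in By',\\
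w'&=Ay'+b .
\end{aligned}
\right.
\end{equation}
The pair $(y',b)$ exists by Lemma~\ref{resolvent}. Like a step of Tseng's method, \eqref{step} uses two values of $A$ and one backward step for $B$.

\begin{alg}\label{alg}\leavevmode\\
\textbf{Step 0}: Choose $x_1\in E$ and $(y_1,w_1)\in\gra(A+B)$. Put $C_1:=E$ and $n:=1$.\\[4pt]
\textbf{Step 1}: If $\langle w_n,x_n-y_n\rangle\le\tau\|w_n\|^2$, put $C_{n+1}:=C_n$ and $x_{n+1}:=x_n$. Otherwise put
\[
C_{n+1}:=\{z\in C_n:\langle w_n,z-y_n\rangle\le\rho\|w_n\|^2\},\qquad x_{n+1}:=P_{C_{n+1}}x_1 .
\]
\textbf{Step 2}: Obtain $(y_{n+1},w_{n+1})$ from $(y_n,w_n)$ by the step \eqref{step} with anchor $x_{n+1}$.\\[4pt]
\textbf{Step 3}: Increase $n$ by one and return to \textbf{Step 1}.
\end{alg}

\noindent The ingredients of the algorithm have the following precedents.
\begin{itemize}
\item In a Hilbert space with a fixed anchor, \eqref{step} is the extra anchored gradient step of Yoon and Ryu \cite{YoonRyu} if $B=0$. Composite versions are studied in \cite{Cai}.
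\item If $B=\partial f$, then $y'$ minimizes $f(\cdot)+\langle A\hat y,\cdot\rangle+\|\cdot-q\|^2/(2\alpha\lambda)$. This is a backward step of the kind used by Bredies \cite{Bredies}. Outside Hilbert spaces it differs from the resolvent $(J+\lambda B)^{-1}J$ of \cite{Shehu}.
\item Step 1 is a shrinking projection step \cite{SolodovSvaiter,TTK}. Ye and He \cite{YeHe} keep all past half-spaces in order to dispense with monotonicity, and half-spaces derived from \eqref{minty} appear in \cite{Pethick22,Pethick25}.
\end{itemize}
The algorithm needs values for $L$, $\eta$ and $\rho$, and it stores one half-space for each move of the anchor. Our complexity bounds count anchored steps, that is, calls to $A$ and $B$. They do not count the work of the projections.

\subsection{Convergence Analysis}

The key estimate concerns a single anchored step. Besides $F$ we use
\[
W(u,g):=\tfrac14\|u\|^2+\langle g,u\rangle+\tfrac12\|g\|^2 .
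\]
These functionals play the role that the duality gap plays for best response dynamics \cite{HofbauerSorin}. Part (a) below does not require $\sigma>0$, and it is the source of the constant $1/16$.

\begin{lem}\label{onestep}
Let Assumption~\ref{A1}(a),(b) hold. Let $\lambda>0$, $\delta\in(0,1]$ and $\alpha=\bar\alpha(\lambda,\delta)$. In \eqref{step} put $u=y-x$, $u'=y'-x$, $g=\lambda w$ and $g'=\lambda w'$.
\begin{itemize}
\item[{\rm(a)}] If $\lambda\eta\le1/8$, then
\[
W(u',g')\le(1-\alpha)W(u,g)+2\lambda\eta\alpha\|u\|^2+\delta\alpha\|g\|^2 .
\]
\item[{\rm(b)}] If $\lambda\eta<\sigma$ and $\delta\le1-\beta$, where $\beta:=\lambda\eta/\sigma$, then
\[
F(u',g')\le\Big(1-\frac{1-\beta}2\,\alpha\Big)F(u,g)+\delta\alpha\|g\|^2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $h=\lambda(A\hat y+b)$, $v=-J_*h$, $D=F(v,g)$ and $D'=F(v,g')$. By \eqref{step}, $y'-\hat y=\alpha(v+J_*g)$, and so
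\begin{equation}\label{basic}
u'=(1-\alpha)u+\alpha v,\qquad\|g'-h\|\le\alpha\lambda L\|v+J_*g\| .
\end{equation}

We first show that
\begin{equation}\label{error}
D'\le\tfrac12D+\delta\alpha\|g\|^2 .
\end{equation}
Let $M=\max\{\|v\|,\|g\|,\|g'\|\}$. Lemma~\ref{F}(iii), \eqref{basic} and Lemma~\ref{F}(ii) give
\[
D'\le\alpha\lambda L\|v+J_*g\|\,\|v+J_*g'\|\le\alpha\lambda L\,c_1^{2/p}(M^2)^{1-2/p}(DD')^{1/p}.
\]
If both $D'>D/4$ and $D'>\delta\alpha M^2/64$, then $D'>0$ and
\[
D'\le\lambda L(4c_1\alpha)^{2/p}\Big(\frac{64}\delta\Big)^{1-2/p}D'\le\frac{\lambda L}{1+\lambda L}D',
\]
which is impossible. Hence $D'\le D/4+\delta\alpha M^2/64$. By Lemma~\ref{F}(i), $\|v\|\le\|g\|+\sqrt{2D}$. By \eqref{basic} and $\alpha\lambda L\le1$, $\|g'\|\le2\|v\|+\|g\|$. Therefore
\[
M^2\le\big(3\|g\|+2\sqrt{2D}\big)^2\le18\|g\|^2+16D,
\]
and \eqref{error} follows.

Next, put $G(u,g)=\langle g,u\rangle+\frac12\|g\|^2$. Since $u'-v=(1-\alpha)(u-v)$,
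\begin{align*}
G(u,g)&=D-\tfrac12\|v\|^2+\langle g,u-v\rangle,\\
G(u',g')&=D'-\tfrac12\|v\|^2+(1-\alpha)\langle g',u-v\rangle .
\end{align*}
As $y'-y=\alpha(v-u)$, hypomonotonicity gives $\langle g'-g,u-v\rangle\le\lambda\eta\alpha\|u-v\|^2$. Together with \eqref{error} and $\alpha\le1/4$, this yields
\begin{equation}\label{G}
\begin{split}
G(u',g')\le{}&(1-\alpha)G(u,g)-\frac\alpha2\|v\|^2+\lambda\eta\alpha(1-\alpha)\|u-v\|^2\\
&-\frac D4+\delta\alpha\|g\|^2 .
\end{split}
\end{equation}

(a) Add $\frac14\|u'\|^2\le\frac{1-\alpha}4\|u\|^2+\frac\alpha4\|v\|^2$ to \eqref{G} and use $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$. The coefficient of $\|v\|^2$ is at most $\alpha(2\lambda\eta-\frac14)\le0$, and (a) follows.

(b) Write $F=F(u,g)$. Adding half of \eqref{sigma} to \eqref{G}, we get
\[
F(u',g')\le(1-\alpha)F+\alpha(1-\alpha)\Big(\lambda\eta-\frac\sigma2\Big)\|u-v\|^2-\frac D4+\delta\alpha\|g\|^2 .
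\]
Here $\lambda\eta-\sigma/2\le\beta\sigma/2$, and $\fr\sigma2\|u-v\|^2\le(\sqrt F+\sqrt D)^2$ by Lemma~\ref{F}(i). So the second term on the right is at most
\[
\alpha\beta\big(\sqrt F+\sqrt D\big)^2\le\frac{2\alpha\beta}{1+\beta}F+\frac{2\alpha}{1-\beta}D .
\]
Since $\alpha\le\delta/256\le(1-\beta)/8$, the last term is at most $D/4$. Finally, $1-\frac{2\beta}{1+\beta}\ge\frac{1-\beta}2$.
\end{proof}

\noindent We turn to the anchors. From now on $R:=\dist(x_1,\M_\rho)$ and $\Delta_n:=\|x_{n+1}-x_n\|$.

\begin{lem}\label{anchors}
Under Assumptions~\ref{A1} and \ref{A2}, Algorithm~\ref{alg} is well defined, and:
\begin{itemize}
\item[{\rm(i)}] $\{x_n\}$ converges strongly to some $x^*$ with $\|x^*-x_1\|\le R$, and $\sum_n\Delta_n^p\le R^p/c_0$;
\item[{\rm(ii)}] $\langle w_n,x_{n+1}-y_n\rangle\le\tau\|w_n\|^2$ for all $n$;
\item[{\rm(iii)}] if $\Delta_n\ne0$, then $\Delta_n>(\tau-\rho)\|w_n\|$.
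\end{itemize}
\end{lem}

\begin{proof}
By \eqref{minty}, the decreasing closed convex sets $C_n$ contain $\M_\rho$. So $x_n=P_{C_n}x_1$ exists, and $r_n:=\|x_n-x_1\|$ is nondecreasing and at most $R$. For $m>n$ the midpoint of $x_n$ and $x_m$ lies in $C_n$. If $r_m>0$, it follows that $r_n\le r_m\big(1-\delta_E(\|x_m-x_n\|/r_m)\big)$. Hence, in all cases,
\[
c_0\|x_m-x_n\|^p\le R^{p-1}(r_m-r_n),
\]
which proves (i).

If the test in Step 1 holds, then (ii) is that test and $\Delta_n=0$. Otherwise $w_n\ne0$ and $\langle w_n,x_{n+1}-y_n\rangle\le\rho\|w_n\|^2$. This gives (ii). It also gives $\langle w_n,x_n-x_{n+1}\rangle>(\tau-\rho)\|w_n\|^2$, and hence (iii).
\end{proof}

\noindent Property (ii) makes the functionals of Lemma~\ref{onestep} coercive. They therefore contract at each step, up to the motion of the anchor.

\begin{lem}\label{contract}
Let Assumptions~\ref{A1} and \ref{A2} hold, and put $e_0:=\|y_1-x_1\|+\lambda\|w_1\|$. There are numbers $e_n\ge0$, $n\ge1$, such that
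\begin{gather}
\|y_n-x_{n+1}\|+\lambda\|w_n\|\le Ke_n,\label{e1}\\
e_1\le e_0+K\Delta_1,\qquad e_{n+1}\le(1-\gamma\alpha)e_n+K\Delta_{n+1}.\label{e2}
\end{gather}
\end{lem}

\begin{proof}
Let $V=W$ in case (I) and $V=F$ in case (II). Put $u_n=y_n-x_{n+1}$, $g_n=\lambda w_n$ and $V_n=V(u_n,g_n)$. Lemma~\ref{anchors}(ii) says that $\langle g_n,u_n\rangle\ge-\theta\|g_n\|^2$. In case (I) it follows that
\begin{equation}\label{coer}
V_n\ge\tfrac14\|u_n\|^2+\big(\tfrac12-\theta\big)\|g_n\|^2 .
\end{equation}
In case (II) we average the bounds $V_n\ge\frac12(\|u_n\|-\|g_n\|)^2$ and $V_n\ge\frac12\|u_n\|^2+(\frac12-\theta)\|g_n\|^2$ with weights $\theta$ and $1-\theta$. This gives
\[
V_n\ge\tfrac12(\|u_n\|-\theta\|g_n\|)^2+\tfrac12(1-\theta)^2\|g_n\|^2 .
\]
In both cases, \eqref{e1} holds for $e_n:=\sqrt{V_n}$ by the Cauchy--Schwarz inequality.

Apply Lemma~\ref{onestep} with $\delta=2\gamma/K^2$. In case (I) use $2\lambda\eta\|u_n\|^2\le8\lambda\eta V_n$, which follows from \eqref{coer}. In both cases we obtain
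\begin{equation}\label{dec}
V(y_{n+1}-x_{n+1},g_{n+1})\le(1-4\gamma\alpha)V_n+\delta\alpha K^2V_n\le(1-\gamma\alpha)^2e_n^2 .
\end{equation}
Also $V(y_1-x_1,g_1)\le e_0^2$.

It remains to account for the change of anchor. Since $s^2-t^2\le2s(s-t)$ for real $s,t$, we have
\[
V_n-V(y_n-x_n,g_n)\le\Delta_n(\|g_n\|+\|u_n\|)\le K\Delta_ne_n .
\]
Thus, if $V(y_n-x_n,g_n)\le a^2$ with $a\ge0$, then $e_n^2\le a^2+K\Delta_ne_n$, and so $e_n\le a+K\Delta_n$. With \eqref{dec} this proves \eqref{e2}.
\end{proof}

\noindent We can now prove the main result.

\begin{thm}\label{strong}
Under Assumptions~\ref{A1} and \ref{A2}, the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm~\ref{alg} converge strongly to the same point $x^*\in(A+B)^{-1}(0)$, and $\|w_n\|\to0$. Moreover, $\M_\rho\subset(A+B)^{-1}(0)$. If these two sets coincide, in particular if $A$ is monotone, then $x^*=P_{(A+B)^{-1}(0)}x_1$.
\end{thm}

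\begin{proof}
By Lemma~\ref{anchors}, $x_n\to x^*$ and $\Delta_n\to0$. Then \eqref{e2} gives $e_n\to0$, and \eqref{e1} gives $y_n\to x^*$ and $w_n\to0$. The elements $w_n-Ay_n\in By_n$ converge strongly to $-Ax^*$. Since $\gra B$ is closed, $0\in(A+B)x^*$.

If the algorithm is started at a point $x_1\in\M_\rho$, then $R=0$ and $x^*=x_1$. So every point of $\M_\rho$ is a solution. If $\M_\rho=(A+B)^{-1}(0)$, then $x^*\in\M_\rho$ and $\|x^*-x_1\|\le\dist(x_1,\M_\rho)$, which identifies $x^*$.
\end{proof}

\begin{rem}\label{super}
With the condition $\rho\eta<1/16$, Theorem~\ref{strong} extends to every superreflexive space. By \cite{Pisier75}, such a space has an equivalent norm $|\cdot|$ with
\[
\Big|\frac{x+y}2\Big|^p+c|x-y|^p\le\frac{|x|^p+|y|^p}2
\]
for some $p\ge2$ and $c>0$. For $t>0$ the norm $(\|\cdot\|^p+t|\cdot|^p)^{1/p}$ is then $p$-uniformly convex. Passing to it preserves $L$ and $\eta$, and multiplies $\rho$ by a factor that tends to $1$ as $t\downarrow0$. We run the algorithm in this norm for a small $t$.
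\end{rem}

\noindent Any starting pair $(y_1,w_1)$ is allowed in Theorem~\ref{strong}. To get a complexity bound without logarithmic terms, we produce this pair as follows. Let $I$ be the largest integer with $2^I\le L/\eta$.

\begin{alg}\label{start}\leavevmode\\
\textbf{Step 0}: Given $x_1$, find $(y,b)\in\gra B$ with $y=x_1-L^{-1}J_*(Ax_1+b)$. Put $w:=Ay+b$.\\[4pt]
\textbf{Step 1}: For $i=0,\dots,I$ carry out phase $i$: update $(y,w)$ by $\lceil20/\alpha_i\rceil$ steps \eqref{step} with anchor $x_1$ and parameters $\lambda_i:=2^i/(16L)$ and $\alpha_i:=\bar\alpha(\lambda_i,1/5)$.\\[4pt]
\textbf{Step 2}: Run Algorithm~\ref{alg} from $x_1$ and $(y_1,w_1):=(y,w)$.
\end{alg}

\begin{lem}\label{startlem}
Under Assumption~\ref{A1}, the pair at the end of phase $i$ satisfies $\|y-x_1\|\le11R$ and $\|w\|\le128\cdot2^{-i}LR$.
\end{lem}

\begin{proof}
Let $z=P_{\M_\rho}x_1$. By Theorem~\ref{strong}, $-Az\in Bz$. In Step 0 put $s=\|y-x_1\|$ and $j=-(Ax_1+b)/L\in J(y-x_1)$. Monotonicity of $B$ gives
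\[
L(s^2-sR)\le L\langle j,y-z\rangle\le\langle Az-Ax_1,y-z\rangle\le LR(s+R).
\]
Hence $s\le3R$ and $\|w\|=\|Ay-Ax_1-Lj\|\le6LR$.

During phase $i$ write $u=y-x_1$, $g=\lambda_iw$ and $U=W(u,g)+2R^2$. Since $\lambda_i\eta\le1/16$, hypomonotonicity applied to $(y,w)$ and $(z,0)$ yields
\[
\langle g,u\rangle\ge-\tfrac1{16}(\|u\|+R)^2-R\|g\|\ge-\tfrac3{32}\|u\|^2-\tfrac14\|g\|^2-2R^2 .
\]
Therefore
\begin{equation}\label{U}
U\ge\tfrac5{32}\|u\|^2+\tfrac14\|g\|^2 .
\end{equation}
By Lemma~\ref{onestep}(a) and \eqref{U}, one step replaces $U$ by at most
\[
(1-\alpha_i)U+\alpha_i\big(\tfrac18\|u\|^2+\tfrac15\|g\|^2\big)+2\alpha_iR^2\le\big(1-\tfrac{\alpha_i}5\big)U+2\alpha_iR^2 .
\]
So a whole phase replaces $U$ by at most $\exp(-4)\,U+10R^2$. Passing to the next phase doubles $g$, and $W(u,2g)\le\frac34\|u\|^2+4\|g\|^2\le16U$ by \eqref{U}.

Phase $0$ starts with $U\le6R^2$. A phase which starts with $U\le258R^2$ ends with $U\le16R^2$, and then the next one again starts with $U\le258R^2$. Hence every phase ends with $U\le16R^2$. Now \eqref{U} gives $\|u\|\le11R$ and $\|g\|\le8R$.
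\end{proof}

\begin{thm}\label{rate}
Let Assumptions~\ref{A1} and \ref{A2} hold and let $0<\eps\le LR$. Algorithm~\ref{start} produces a pair $(y,w)\in\gra(A+B)$ with $\|w\|\le\eps$ within
\begin{equation}\label{bound}
C\Big(\frac{LR}\eps+\frac{L\eta R^2}{\eps^2}\Big)^{p/2}
\end{equation}
anchored steps. The constant $C$ depends only on $p,c_0,\sigma$ and on the products $\rho\eta,\tau\eta,\lambda\eta$. The algorithm uses neither $R$ nor $\eps$.
\end{thm}

\begin{proof}
Below, $C$ may change from line to line. Phases $0,\dots,i$ take at most $C2^{ip/2}$ steps in total. Since $2^I>L/(2\eta)$, the bound of Lemma~\ref{startlem} for the last phase is less than $256\eta R$.

Suppose that $\eps\ge256\eta R$. The least $i$ with $128\cdot2^{-i}LR\le\eps$ then satisfies $i\le I$ and $2^i\le256LR/\eps$. So $C(LR/\eps)^{p/2}$ steps suffice.

Now let $\eps<256\eta R$. Since $\lambda\eta<1$, Lemma~\ref{startlem} gives $e_0\le267R$. Assume that $\|w_n\|>\eps$ for $n=1,\dots,N$. By Lemma~\ref{anchors}(i),(iii),
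\[
\sum_{n=1}^N\Delta_n\le\frac{R^p}{c_0((\tau-\rho)\eps)^{p-1}} .
\]
Summing \eqref{e2} and using \eqref{e1}, we find
\[
N\lambda\eps\le K\sum_{n=1}^Ne_n\le\frac K{\gamma\alpha}\Big(e_0+K\sum_{n=1}^N\Delta_n\Big).
\]
As $1/\alpha\le C(L/\eta)^{p/2}$ and $\eta R/\eps>1/256$, it follows that
\[
N\le C\Big(\frac L\eta\Big)^{p/2}\Big(\frac{\eta R}\eps+\Big(\frac{\eta R}\eps\Big)^p\Big)\le C\Big(\frac{L\eta R^2}{\eps^2}\Big)^{p/2}.
\]
The initial phases take at most $C(L/\eta)^{p/2}$ steps, which obeys the same bound.
\end{proof}

\noindent We next show that \eqref{bound} cannot be improved for $p=2$, even when $B=0$ and $\rho=0$. By a \emph{deterministic method} we mean any rule which chooses each evaluation point of $A$, and a final output, as a function of the values seen so far. The proof uses a resisting oracle \cite{Nemirovsky} and a chain of blocks, in the spirit of the lower bounds for minimization in \cite{Carmon}. We build the blocks from running minima, which preserves the Minty condition.

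\begin{thm}\label{lower}
Let $E$ be an infinite-dimensional uniformly convex space. There is $c>0$, depending only on $E$, with the following property. Let $0<\eta\le L$, $R>0$ and $0<\eps\le cLR$. For every deterministic method that uses at most
\[
c\Big(\frac{LR}\eps+\frac{L\eta R^2}{\eps^2}\Big)
\]
evaluations, there is an $L$-Lipschitz, $\eta$-hypomonotone operator $A:E\to E^*$ with a zero $z\in\M_0$, $\|z\|\le R$, such that the output $x$ satisfies $\|Ax\|>\eps$.
\end{thm}

\begin{proof}
Fix integers $m,s\ge1$. On coordinate spaces we use the Euclidean norm.

\emph{One block.} For $a\in\mathbb R$ and $x\in\mathbb R^{2m}$ put $\mu_0=a$ and
\[
\mu_i=\min\{a,x_1,\dots,x_i\},\qquad\pi_i(a,x)=\mu_{i-1}-\mu_i\ge0 .
\]
The numbers $t_i=x_i-\mu_i=x_i-a+\sum_{j\le i}\pi_j$ are nonnegative, and $\pi_it_i=0$. Let $\mathrm d$ denote the difference between the values at two arguments. Then $\langle\mathrm d\pi,\mathrm dt\rangle\le0$. Writing $\Sigma=\sum_i\mathrm d\pi_i$, we deduce that
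\begin{equation}\label{block}
-\langle\mathrm d\pi,\mathrm dx\rangle\ge\tfrac12\|\mathrm d\pi\|^2+\tfrac12\Sigma^2-\Sigma\,\mathrm da\ge\tfrac12\|\mathrm d\pi\|^2-\tfrac12(\mathrm da)^2 .
\end{equation}

\emph{A chain of blocks.} For $x=(x^1,\dots,x^s)\in(\mathbb R^{2m})^s$ let $a_1=1$, and let $a_{k+1}$ be the point of $[0,1]$ nearest to $\frac2m\sum_{i>m}x^k_i$. Define
\[
A_0x=-\big(\pi(a_1,x^1),\dots,\pi(a_s,x^s)\big).
\]
This operator has four properties.

(1) Since $(\mathrm da_{k+1})^2\le\frac4m\|\mathrm dx^k\|^2$, inequality \eqref{block} gives
\[
\langle\mathrm dA_0,\mathrm dx\rangle\ge\tfrac12\|\mathrm dA_0\|^2-\tfrac2m\|\mathrm dx\|^2 .
\]
So $A_0$ is $4$-Lipschitz and $(2/m)$-hypomonotone. It is monotone if $s=1$.

(2) The vector $\mathbf 1$ of ones is a zero of $A_0$. If $\pi_i(a_k,x^k)>0$, then $x^k_i<a_k\le1$. Hence $\langle A_0x,x-\mathbf 1\rangle\ge0$ for all $x$.

(3) If $x^s_{2m}=0$, then $\|A_0x\|>1/(2\sqrt{2m})$. Indeed, let $k$ be the first block with an entry below $1/2$. Then $a_k=1$ and $\sum_i\pi_i(a_k,x^k)>1/2$.

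(4) Call $(k-1)m+i$ the \emph{level} of the coordinate $x^k_i$. If $j\ge1$ and $x$ vanishes at all levels $\ge j$, then $A_0x$ vanishes at all levels $\ge j+1$. To see this, take $(k,i)$ of level $\ge j+1$. If $i\ge2$, then $x^k_{i-1}=x^k_i=0$. If $i=1$, then $k\ge2$ and the second half of $x^{k-1}$ vanishes, so $a_k=x^k_1=0$. In both cases $\pi_i(a_k,x^k)=0$.

\emph{The resisting oracle.} Take $\iota,\Pi,\Lambda$ from Lemma~\ref{compl} with $d=3ms+1$, and put $r=R/(\Lambda\sqrt{2ms})$. For a $d\times2ms$ matrix $O$ with orthonormal columns define
\[
Ax=\frac{Lr}4\,\Pi^*OA_0\big(r^{-1}O^\top\Pi x\big),\qquad z=r\,\iota O\mathbf 1 .
\]
By (1) and (2), $A$ is $L$-Lipschitz and $L/(2m)$-hypomonotone, and it is monotone if $s=1$. Also $Az=0$, $z\in\M_0$ and $\|z\|\le R$.

Suppose that the method makes at most $ms$ evaluations, and count its output as one more query. When it presents the $j$th query $\xi_j$, choose the columns of $O$ of level $j$ orthogonal to the earlier columns and to $\Pi\xi_1,\dots,\Pi\xi_j$. At the end, choose the remaining columns orthogonal to all the $\Pi\xi_j$. The dimension $d$ is large enough for this. Then $O^\top\Pi\xi_j$ vanishes at all levels $\ge j$. By (4), $A\xi_j$ depends only on the columns of level $\le j$, so all the answers are consistent with the final $O$.

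The last coordinate has level $(s+1)m\ge ms+1$, so it vanishes at the output $x$. By (3) and $\iota^*\Pi^*=I$,
\[
\|Ax\|>\frac{Lr}{8\Lambda\sqrt{2m}}=\frac{LR}{16\Lambda^2m\sqrt s}.
\]

\emph{Choice of $m$ and $s$.} Let $Q=LR/(16\Lambda^2\eps)$; we have $Q\ge1$ if $c\le1/(16\Lambda^2)$. We need $m\sqrt s\le Q$, and either $s=1$ or $m\ge L/\eta$. The choice $s=1$, $m=\lfloor Q\rfloor$ gives $ms\ge Q/2$. Now let $m_0=\lceil L/\eta\rceil\le2L/\eta$. If $m_0\le Q$, the choice $m=m_0$, $s=\lfloor Q^2/m_0^2\rfloor$ gives $ms\ge Q^2\eta/(4L)$. If $m_0>Q$, then $Q^2\eta/(4L)\le Q/2$. So we can always achieve $ms\ge\max\{Q/2,\,Q^2\eta/(4L)\}$, and the theorem follows.
\end{proof}

\begin{rem}\leavevmode
\begin{itemize}
\item In the setting of \cite{Shehu} we may take $p=2$, $\rho=0$ and any $\eta\in(0,L]$. Theorem~\ref{strong} then gives strong convergence without uniform smoothness and without weak continuity of $J$. For a budget of $n$ steps, the choice $\eta=L/n$ in Theorem~\ref{rate} gives residual $O(LR/n)$. The rate in \cite[Thm.~3.7]{Shehu}, for the length of the forward-backward step, is $O(1/\sqrt n)$. Our statements concern Algorithms~\ref{alg} and \ref{start}, not the iteration of \cite{Shehu}.
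\item In Hilbert spaces our condition is $\rho\eta<1$. It contains the condition $\rho L<1$ of \cite{Alacaoglu,Pethick25}, and Example~\ref{exR} shows that the constant $1$ in Theorem~\ref{strong} cannot be increased. Taking $\eta=L$ recovers the order $L^2R^2/\eps^2$; in general one factor $L$ is replaced by $\eta$.
\item In $\ell_r$ with $r\ne2$, the order $\eps^{-\max\{2,r\}}$ is obtained in \cite{DDJ} for $B=0$ and $\rho=0$. Theorem~\ref{rate} keeps this order for every maximal monotone $B$ and all $\rho<1/(16\eta)$.
\end{itemize}
\end{rem}

\section{Application}

Let $X$ and $Y$ be $p$-uniformly convex spaces. Their product $E$, with the norm $(\|x\|^2+\|y\|^2)^{1/2}$, is again $p$-uniformly convex \cite{Figiel}. We consider critical points of the saddle function
\begin{equation}\label{saddle}
\Phi(x,y)=f(x,y)+\langle Tx,y\rangle .
\end{equation}
Here $T:X\to Y^*$ is a linear isomorphism and $f:E\to\mathbb R$ has an $\eta$-Lipschitz continuous derivative, with $\eta>0$. No convexity or concavity of $f$ is assumed. The critical points of $\Phi$ are the zeros of $A=S+H$, where
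\[
S(x,y)=(T^*y,-Tx),\qquad H=(\nabla_xf,-\nabla_yf).
\]

\begin{thm}\label{app}
Suppose that $s:=\|T^{-1}\|^{-1}>5\eta$. Then \eqref{saddle} has a unique critical point $z$, and Assumption~\ref{A1} holds with $B=0$, $L=\|T\|+\eta$ and $\rho=\eta/(s-\eta)^2$. With parameters satisfying Assumption~\ref{A2}, Algorithm~\ref{start} converges strongly to $z$ and obeys the bound \eqref{bound}.
\end{thm}

\begin{proof}
The operator $S$ is invertible with $\|S^{-1}\|\le1/s$. Hence $-S^{-1}H$ is a contraction, and its fixed point is the unique zero $z$ of $A$. For $u,v\in E$ we have $\|Au-Av\|\ge(s-\eta)\|u-v\|$. Since $S$ is skew,
\[
\langle Au-Av,u-v\rangle\ge-\eta\|u-v\|^2\ge-\rho\|Au-Av\|^2 .
\]
So $A$ is $\eta$-hypomonotone and $z\in\M_\rho$. Finally, $\rho\eta=\eta^2/(s-\eta)^2<1/16$, and Theorems~\ref{strong} and \ref{rate} apply.
\end{proof}

\begin{rem}
The algorithm never inverts $T$, and there is no restriction on $\|T\|$. No condition on $\rho L$ covers these problems. For instance, take $X=Y=\mathbb R^2$, $T=\operatorname{diag}(s,t)$ with $t\ge s$, and $f(x,y)=\frac\eta2(\|y\|^2-\|x\|^2)$. Then $A=S-\eta I$. The solution $0$ is a $\rho$-Minty point only if $\rho\ge\eta/(s^2+\eta^2)$, while $L\ge t$ can be arbitrarily large.
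\end{rem}

\section{Conclusion}

We have shown that the inclusion $0\in(A+B)x$ can be solved by a strongly convergent splitting method in every superreflexive Banach space, provided that the product of the weak Minty parameter and the hypomonotonicity constant is below $1/16$. The Lipschitz constant and the geometry of the space affect only the step size and the number of steps. In infinite-dimensional 2-uniformly convex spaces this number is optimal up to a constant factor. We leave the following questions open.
\begin{itemize}
\item What is the largest constant that can replace $1/16$ in all superreflexive spaces? We do not claim that $1/16$ is sharp.
\item Is \eqref{bound} optimal for $p>2$ throughout the range $0<\eta\le L$? Theorem~\ref{lower} matches it only for $p=2$.
\item Can the algorithm adapt to an unknown $\eta$ at no extra cost?
\end{itemize}

\end{document}
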